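\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\pjr}{\ensuremath{\mathit{PJR}}\xspace}
\newcommand{\ejr}{\ensuremath{\mathit{EJR}}\xspace}
\newcommand{\maxsat}{\textnormal{\textsc{Max-Sat}}\xspace}
\newcommand{\dsh}{\textnormal{\textsc{Dense Subhypergraph}}\xspace}

\begin{document}

\title{Fine-Grained Complexity of Testing\\ Proportional Justified Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In approval-based committee voting, it is coNP-complete to test whether a given committee satisfies proportional justified representation (PJR) or extended justified representation (EJR). Aziz and Huang (2016) studied four parameters of this problem: the number $n$ of voters, the number $m$ of candidates, the largest ballot size $a$, and the largest number $d$ of approvals of a candidate. We show how far their running times can be improved.
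First, we prove unconditionally that for each $p\in\{n,m,d\}$, the optimal base $b$ of a running time $b^p\cdot\mathrm{poly}(n,m)$ for testing PJR equals the optimal base for MAX-SAT with clauses of unrestricted width. For EJR, this holds for all four parameters. Thus, if one of these seven problems admits a base below~2, then all of them do, and so does MAX-SAT. The hard instances for $n$ and $d$ have at least as many seats as voters.
Second, we answer a question of Aziz and Huang: with parameter $a$, testing PJR is coW[1]-complete, although testing EJR is fixed-parameter tractable. Moreover, PJR cannot be tested in time $m^{(1-\varepsilon)a}\cdot\mathrm{poly}(n,m)$ unless one base below~2 suffices for MAX-SAT with any polynomial number of clauses.
\end{abstract}

\maketitle

\section{Introduction}

In an approval-based committee election, each of $n$ voters names the candidates she finds acceptable, and $k$ of the $m$ candidates are elected. Two standard requirements on the outcome are \emph{extended justified representation (\ejr)}, due to Aziz et al.~\cite{ABC+17}, and the weaker \emph{proportional justified representation (\pjr)}, due to S\'anchez-Fern\'andez et al.~\cite{SEL+17}. Both protect any group of voters that is large enough to deserve $\ell$ seats and agrees on $\ell$ candidates.

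Committees with these properties can be found in polynomial time~\cite{AEH+18}, but auditing a given committee is coNP-complete for \ejr~\cite{ABC+17} and for \pjr~\cite{AH16,AEH+18}. Aziz and Huang~\cite{AH16} therefore considered four parameters: $n$, $m$, the largest ballot size $a$, and the largest number $d$ of voters who approve the same candidate. Up to polynomial factors, they gave the bounds $2^n$, $2^m$, $m^a$ and $n^d$ for both axioms. They asked whether testing \pjr is fixed-parameter tractable (FPT) in $a$ or in $d$.

Later work has treated fixed committee size~\cite{IIBK21}, stronger axioms $\pjr^+$ and $\ejr^+$ that can be tested in polynomial time~\cite{BP23}, and the parameterized complexity of verification in temporal elections~\cite{EOPT25}. He, Vollen and Elkind~\cite{HVE26} proved that testing $\pjr^+$ at one prescribed level $\ell$ is coNP-complete. Their result is the closest in spirit to our treatment of $a$, since the difficulty there also lies in choosing which members of the committee a group may approve. We are not aware of an earlier lower bound that matches any of the four running times, or of an answer to the question about~$a$.

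The choice of a benchmark needs some care. Manuscripts from late 2026 report subexponential algorithms for satisfiability of every fixed clause width, contrary to the Exponential Time Hypothesis~\cite{OAI26}; see~\cite{KPS+26} for a discussion. Exhaustive search has also been beaten for \maxsat of every fixed width~\cite{ALP+26,Fis26}. We therefore make no assumption about formulas of bounded width. Our benchmark is \maxsat with $v$ variables and clauses of \emph{unrestricted} width. As far as we know, no $(2-\varepsilon)^v\cdot\mathrm{poly}$ algorithm has been found for it.

Our first result is an equivalence, in the style of Cygan et al.~\cite{CDL+16}, and needs no hypothesis. Let $\beta\in[1,2]$ be the infimum of the numbers $b>1$ for which \maxsat can be solved in time $b^v\cdot\mathrm{poly}$. We prove that the corresponding infimum for testing \pjr is exactly $\beta$ for each of the parameters $n$, $m$ and $d$. For \ejr it is exactly $\beta$ for all four parameters. For example, a $1.9^n\cdot\mathrm{poly}$ test for \pjr would give a $1.91^m\cdot\mathrm{poly}$ test for \pjr, a $1.91^a\cdot\mathrm{poly}$ test for \ejr, and a $1.91^v\cdot\mathrm{poly}$ algorithm for \maxsat. As in~\cite{AH16}, the committee size is unrestricted. Our hard instances for $n$ and $d$ have $k\ge n$, whereas those for $m$ and $a$ have an integral quota $n/k$.

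Our second result concerns the remaining case, \pjr with parameter $a$, where the two axioms behave differently. This problem is coW[1]-complete, and so it is not in FPT unless $\mathrm{FPT}=\mathrm{W}[1]$. Furthermore, the bound $m^a$ cannot be lowered to $m^{(1-\varepsilon)a}$ under the \emph{\maxsat hypothesis}, which says that no single base below $2$ works for every polynomial bound on the number of clauses. The question about $d$ has an easy positive answer.

Table~\ref{table:summary} collects the bounds.

\begin{table}[h!]
\centering
\small
\begin{tabular}{lllll}
\toprule
Axiom & Parameter & Upper bound & Limit to improvement & Reference\\
\midrule
\pjr & $n$ & $2^n$~\cite{AH16} & optimal base is $\beta$ & Th.~\ref{th:n}, \ref{th:equiv}\\
\pjr & $m$ & $2^m$ & optimal base is $\beta$ & Th.~\ref{th:m}, \ref{th:upper}, \ref{th:equiv}\\
\pjr & $a$ & $2^ak^a$ & coW[1]-complete & Th.~\ref{th:w1}, \ref{th:upper}\\
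 & & & no $2^{O(a)}m^{(1-\varepsilon)a}$ $(\ast)$ & Th.~\ref{th:exponent}\\
\pjr & $d$ & $2^d$ & optimal base is $\beta$ & Th.~\ref{th:upper}, \ref{th:equiv}\\
\ejr & $p\in\{n,m,a,d\}$ & $2^p$ & optimal base is $\beta$ & Th.~\ref{th:upper}, \ref{th:equiv}\\
\bottomrule
\end{tabular}
\caption{Testing \pjr and \ejr, with polynomial factors omitted. Here $\beta$ is the optimal base of \maxsat. Only the entry $(\ast)$ assumes the \maxsat hypothesis, under which $\beta=2$.}
\label{table:summary}
\end{table}

\section{Representation Properties and Optimal Bases}

An instance $I$ consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each $i\in N$, and a committee $W\subseteq C$ of size $k\ge1$. The members of $W$ are the \emph{winners}. The ballots are given as a Boolean matrix, and we write $|I|=nm$. Put
\[
a=\max_{i\in N}|A_i|,\qquad d=\max_{c\in C}|\{i\in N: c\in A_i\}|.
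\]
For $X\subseteq N$, let $C(X)$ be the set of candidates approved by every voter in $X$, and let $W(X)$ be the set of winners approved by some voter in $X$.

\begin{definition}[\pjr and \ejr]
Let $X\subseteq N$ and let $\ell$ be a positive integer such that $|X|\ge \ell n/k$ and $|C(X)|\ge\ell$. The pair $(X,\ell)$ is a \emph{\pjr violation} if $|W(X)|<\ell$. It is an \emph{\ejr violation} if $|A_i\cap W|<\ell$ for all $i\in X$. The committee satisfies an axiom if there is no violation of that axiom.
\end{definition}

Every \pjr violation is an \ejr violation, and every violation has $\ell\le k$. A voter $i$ with $A_i\subseteq W$ takes part in no violation, since she would have $|A_i\cap W|\ge|C(X)|\ge\ell$.

\begin{definition}[Optimal base]
The \emph{optimal base} of a problem with parameter $p$ is the infimum of the numbers $b>1$ for which some deterministic algorithm solves inputs of length $L$ in time $b^pL^{O(1)}$. The degree of the polynomial may depend on $b$. We write $\beta(\pjr,p)$ and $\beta(\ejr,p)$ for the optimal bases of the two testing problems.
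\end{definition}

A \emph{clause} is a disjunction of literals, and a \emph{term} is a conjunction of literals. We assume that no variable occurs twice in one clause or term. The empty term is true. Lists may contain repetitions.

\begin{definition}[\maxsat]
Given a list of $M$ clauses of any width over $v$ variables and an integer $\theta$, \maxsat asks whether some assignment satisfies at least $\theta$ of the clauses. Its optimal base for the parameter $v$ is denoted by $\beta$. The \emph{\maxsat hypothesis} states that for every $b<2$ there is a constant $D$ such that \maxsat with $M\le v^D$ cannot be solved in time $O(b^v)$.
\end{definition}

The hypothesis implies $\beta=2$. It follows from the analogous statement for CNF satisfiability of unrestricted width, which is the case $\theta=M$. All our lower bounds pass through the following problem.

\begin{definition}[\dsh]
The input is a set $V$ of $v$ vertices, a list of $M$ edges, each of which is a possibly empty subset of $V$, and integers $h\in\{0,\dots,v\}$ and $\theta$. For $Y\subseteq V$, let $e(Y)$ be the number of listed edges contained in $Y$. The question is whether $e(Y)\ge\theta$ for some $Y$ with $|Y|=h$.
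\end{definition}

Since $e$ is monotone, it makes no difference to ask for $|Y|\le h$. An instance is \emph{proper} if $1\le h\le v-2$ and $1\le\theta\le M$. All other instances can be decided in polynomial time.

\section{Results}

We prove the lower bounds first and turn to algorithms afterwards. The starting point is a way of removing wide constraints. It adapts the branching of Schuler~\cite{Sch05}, which Dantsin and Wolpert~\cite{DW06} applied to \maxsat. A \emph{term instance} asks whether some assignment satisfies at least $\theta$ terms of a given list.

\begin{lemma}\label{lem:narrow}
Take a \maxsat instance with $v\ge1$ variables and $M\ge1$ clauses, and an integer $w\ge1$. Put $R=vM$. One can generate a family of term instances, in polynomial time per member, with the following properties.
\begin{enumerate}
\item[(i)] Each member has at most $R$ terms, each with at most $w$ literals.
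\item[(ii)] Each member has $v-jw$ variables for some integer $j\ge0$, and there are at most $R^j$ members for each $j$.
\item[(iii)] The \maxsat instance is a yes-instance if and only if some member is.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each clause $\lambda_1\vee\dots\vee\lambda_r$ by the $r$ terms $\neg\lambda_1\wedge\dots\wedge\neg\lambda_{i-1}\wedge\lambda_i$. Exactly one of them holds if the clause holds, and none holds otherwise. This gives an equivalent term instance with at most $R$ terms.

Call a term \emph{long} if it has more than $w$ literals. We process the list recursively and never change $\theta$. First, output the list with its long terms deleted. Then make one recursive call for each long term: set its first $w$ literals to true, delete the terms that become false, and remove the true literals from the other terms. Terms that become empty are kept. At depth $j$ there are at most $R^j$ calls, each with $v-jw$ variables. This proves (i) and (ii).

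An assignment for a member, together with the values fixed on the way to it, satisfies at least as many terms of the original list as of the member. Conversely, consider an assignment that satisfies at least $\theta$ terms of the current list. If it satisfies no long term, then the instance output by the current call is a yes-instance. If it satisfies a long term, then the call for that term receives a yes-instance. Induction on the number of variables gives (iii).
\end{proof}

We will always choose $w$ so that $b^w\ge 2R$, where $b>1$ is the base of an assumed algorithm. If $u$ denotes the number of variables of a member, then (ii) gives
\begin{equation}\label{eq:sum}
\sum_{\text{members}}b^{u}\;\le\;\sum_{j\ge0}R^jb^{v-jw}\;\le\;2b^v .
\end{equation}

The next step removes negative literals. Using one vertex for each literal would double the exponent. Instead, we add the same number of copies of every small edge, which affects all sets of a given size equally.

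\begin{lemma}\label{lem:dense}
The optimal base of \dsh, with the number of vertices as the parameter, is at least $\beta$.
\end{lemma}

\begin{proof}
Suppose that \dsh has an algorithm with base $b>1$. Given a \maxsat instance of length $L$, apply Lemma~\ref{lem:narrow} with $w=\lceil\log_b(2R)\rceil$. Consider a member with variable set $V$, where $|V|=u$, and identify an assignment with its set $Y$ of true variables. Write each negative literal $\neg x$ as $1-x$ and multiply out. The number of satisfied terms becomes
\[
g(Y)=\sum_{J\subseteq Y,\ |J|\le w}c_J ,
\]
with integers $c_J$ that do not depend on $Y$. Each term contributes $0$, $1$ or $-1$ to each $c_J$, so $|c_J|\le R$.

List every $J\subseteq V$ with $|J|\le w$ as an edge $c_J+R\ge0$ times. For $|Y|=h$ we get
\[
e(Y)=g(Y)+R\sum_{i\le w}\binom hi .
\]
Hence the member can be decided by solving $u+1$ instances of \dsh on $u$ vertices, one for each $h$.

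For any fixed $\eta\in(0,1)$, the number of edges is at most
\[
2R\sum_{i\le w}\binom ui\;\le\;2R\,\eta^{-w}\sum_{i}\binom ui\eta^i\;\le\;2R\,\eta^{-w}(1+\eta)^v .
\]
Since $w=O(\log L)$, the factor $\eta^{-w}$ is polynomial in $L$. Building and solving the instances for one member therefore takes time $b^u(1+\eta)^{cv}L^{O(1)}$. The degree of the last factor depends on $\eta$, but the constant $c$ depends only on the assumed algorithm. Summing with~\eqref{eq:sum} shows that $\beta\le b(1+\eta)^c$. As $\eta$ was arbitrary, $\beta\le b$.
\end{proof}

We now turn vertices into voters. The reduction must not use many auxiliary voters, so the size of a violating group is controlled by the committee alone.

\begin{theorem}\label{th:n}
We have $\beta(\pjr,n)\ge\beta$ and $\beta(\ejr,n)\ge\beta$. Both bounds hold for instances in which $k$ is a multiple of $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dense}, it suffices to transform a proper instance of \dsh, in polynomial time, into an election with $n=v$ that has a violation exactly when the answer is yes. Put $t=v-h\ge2$ and $N=V$. For each listed edge, create a non-winner who is approved by exactly the voters outside that edge. A group $X$ then has exactly $e(V\setminus X)$ of these \emph{edge candidates} in common.

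For \pjr, add $\theta(t-1)+1$ non-winners approved by everybody. The committee consists of
\begin{itemize}
\item $\theta$ candidates for each voter, approved by that voter only,
\item $t-1$ candidates approved by everybody, and
\item $n-t+1$ candidates approved by nobody.
\end{itemize}
Thus $k=(\theta+1)n$. Every nonempty group has $|W(X)|=\theta|X|+t-1$, and every group with at least two voters has
\[
|C(X)|=(\theta+1)t-\theta+e(V\setminus X).
\]
If $|Y|=h$ and $e(Y)\ge\theta$, then $(V\setminus Y,(\theta+1)t)$ is a \pjr violation. Conversely, let $(X,\ell)$ be a \pjr violation. Then
\[
\theta|X|+t\;\le\;\ell\;\le\;|X|k/n\;=\;(\theta+1)|X| .
\]
So $|X|\ge t$, and consequently $\ell\ge(\theta+1)t$. Now $|C(X)|\ge\ell$ gives $e(V\setminus X)\ge\theta$, and we have $|V\setminus X|\le h$.

For \ejr, start again from the edge candidates and add $\theta(t-2)+1$ non-winners approved by everybody. Arrange the voters in a cycle. For each of the $n$ intervals of $t-1$ consecutive voters, create $\theta$ winners approved by exactly that interval. Then $k=\theta n$, and every voter approves exactly $\theta(t-1)$ winners. A group with at least $t$ voters has no winner in common, so for such a group
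\[
|C(X)|=\theta(t-2)+1+e(V\setminus X).
\]
If $|Y|=h$ and $e(Y)\ge\theta$, then $(V\setminus Y,\theta(t-1)+1)$ is an \ejr violation. Conversely, an \ejr violation $(X,\ell)$ has $\ell\ge\theta(t-1)+1$, and hence $|X|\ge\ell/\theta>t-1$. As before, $|V\setminus X|\le h$, and $|C(X)|\ge\ell$ gives $e(V\setminus X)\ge\theta$.
\end{proof}

Replacing every voter by the same number of copies affects neither axiom. With $k/n$ copies of each voter, the proof therefore gives the same lower bound for elections with exactly one voter per seat, provided that the parameter is the number of distinct ballots.

Next, we turn vertices into candidates. The three groups of voters below follow the coNP-hardness reductions in~\cite{ABC+17,AH16}. The difference is that all but two of the winners are themselves vertices, which keeps $m$ small.

\begin{theorem}\label{th:m}
We have $\beta(\pjr,m)\ge\beta$ and $\beta(\ejr,m)\ge\beta$. Both bounds hold for instances in which $k$ divides $n$.
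\end{theorem}

\begin{proof}
Take a proper instance of \dsh, and put $t=v-h$ and $q=M+1$. Let $C=V\cup\{z_1,z_2\}$ and $W=W_0\cup\{z_1,z_2\}$, where $W_0$ is any set of $t-1$ vertices. There are three groups of voters:
\begin{itemize}
\item $N_0$ has one voter for each listed edge, who approves the vertices outside that edge;
\item $N_1$ has $tq-\theta$ voters with ballot $V$;
\item $N_2$ has $\theta+1$ voters with ballot $\{z_1,z_2\}$.
\end{itemize}
Then $m=v+2$, $k=t+1$ and $n=(t+1)q$, so $n/k=q$.

Suppose that $|Y|=h$ and $e(Y)\ge\theta$. Let $X$ consist of $N_1$ and the voters of $\theta$ edges inside $Y$. Then $|X|=tq$, $C(X)\supseteq V\setminus Y$ and $W(X)\subseteq W_0$. So $(X,t)$ violates both axioms.

Conversely, let $(X,\ell)$ violate either axiom. The voters in $N_2$ approve only winners, so $X\subseteq N_0\cup N_1$. Since $|X|\ge q>|N_0|$, the group contains a voter from $N_1$. She approves $t-1$ winners, so $\ell\ge t$. Hence $|X|\ge tq$, and $X$ contains at least $\theta$ voters from $N_0$. Their edges lie in $V\setminus C(X)$, which has at most $v-t=h$ elements. The theorem now follows from Lemma~\ref{lem:dense}.
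\end{proof}

When ballots are short, there are few sets of candidates on which a group can agree. For \pjr, however, one must also choose the set $W(X)$, and this set need not lie inside any one ballot. In the next construction, that choice is the only difficulty.

\begin{lemma}\label{lem:ballot}
A proper instance of \dsh whose edges have at most $r$ vertices, where $r\ge1$, can be transformed in polynomial time into an election that has a \pjr violation if and only if the instance is a yes-instance. In this election $k$ divides $n$, no voter approves more than $r$ winners, and
\[
a\le h+r+1,\qquad m\le 3v,\qquad n\le 3v(h+1)M .
\]
\end{lemma}

\begin{proof}
Let $Z$ and $P$ be disjoint sets of new candidates with $|Z|=v+1$ and $|P|=h+1$. Put $W=V\cup Z$, $C=W\cup P$ and $q=hM+\theta$. Note that $M<q\le(h+1)M$. Create
\begin{itemize}
\item $q+M$ voters with ballot $P\cup\{x\}$ for each $x\in V$,
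\item one voter with ballot $P\cup J$ for each listed edge $J$, and
\item $q-M$ voters with ballot $\{z\}$ for each $z\in Z$.
\end{itemize}
Then $k=2v+1$ and $n=v(q+M)+M+(v+1)(q-M)=kq$. The stated bounds follow, using $h\le v-2$ for the bound on $m$.

Suppose that $|Y|=h$ and $e(Y)\ge\theta$. Let $X$ be the set of voters $i$ with $P\subseteq A_i\subseteq P\cup Y$. Then $|X|\ge h(q+M)+\theta=(h+1)q$, $C(X)\supseteq P$ and $W(X)=Y$. So $(X,h+1)$ is a \pjr violation.

Conversely, let $(X,\ell)$ be a \pjr violation. It contains no voter of the third kind, so $Y=W(X)$ is a subset of $V$. Put $j=|Y|<\ell$. We have
\[
(j+1)q\;\le\;|X|\;\le\;j(q+M)+e(Y),
\]
and therefore
\begin{equation}\label{eq:ballot}
jM+e(Y)\;\ge\;hM+\theta .
\end{equation}
Since $e(Y)\le M$ and $\theta\ge1$, this forces $j\ge h$.

Assume that $j\ge h+1$. Then $|X|\ge3q$, whereas each vertex is approved by at most $q+2M<3q$ voters. Hence $C(X)=P$ and $\ell\le h+1\le j$, a contradiction. So $j=h$, and~\eqref{eq:ballot} gives $e(Y)\ge\theta$.
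\end{proof}

This answers the question of Aziz and Huang for the parameter $a$.

\begin{theorem}\label{th:w1}
Testing \pjr is \textnormal{coW[1]}-complete with parameter $a$. It remains hard if $k$ divides $n$ and every voter approves at most two winners.
\end{theorem}

\begin{proof}
We show that deciding whether a violation exists is W[1]-complete. It is W[1]-hard, with parameter $h$, to decide whether a simple graph has a clique on $h$ vertices~\cite{DF95}. This is \dsh with edges of size two and $\theta=\binom h2$. Lemma~\ref{lem:ballot} gives a reduction with $a\le h+3$.

For membership, we use the characterization of Chen, Flum and Grohe~\cite{CFG05}. A problem with parameter $a$ is in W[1] if, for some computable $f$, it is decided by a nondeterministic random access machine with two properties. First, its number of steps, its register addresses and its register contents are bounded by $f(a)|I|^{O(1)}$. Second, it guesses numbers only during its last $f(a)$ steps.

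Our machine begins deterministically. It tabulates membership in $W$ and the numbers $\lceil\ell n/k\rceil$ for $\ell\le a$. For each voter $i$ and each $S\subseteq A_i$, it increments a counter with key $(S,A_i\cap W)$. Keys are written as pairs of sorted lists and stored in a trie with an array of pointers at each node. A lookup then takes $O(a)$ steps, and a missing key counts as zero.

The machine now guesses a positive $\ell\le a$, a set $S$ of $\ell$ candidates and a set $T$ of fewer than $\ell$ winners. It adds up the counters with keys $(S,T')$ for $T'\subseteq T$. The sum is the number of voters with $S\subseteq A_i$ and $A_i\cap W\subseteq T$, and the machine accepts if it is at least $\lceil\ell n/k\rceil$. An accepting run exists exactly when there is a violation. The guessing and checking take $2^aa^{O(1)}$ steps.
\end{proof}

The same construction determines the coefficient of $a$ in the exponent, under the \maxsat hypothesis. The bound holds even if the algorithm may spend an almost doubly exponential factor in $a$.

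\begin{theorem}\label{th:exponent}
Let $\gamma>0$ and $f(a)\le2^{2^{o(a)}}$. Suppose that \pjr can be tested in time $f(a)\,m^{\gamma a}|I|^{O(1)}$ whenever $k$ divides $n$. Then, for all $\gamma'>\gamma$ and all $D$, \maxsat with at most $v^D$ clauses can be solved in time $O(2^{\gamma'v})$. In particular, the \maxsat hypothesis implies $\gamma\ge1$.
\end{theorem}

\begin{proof}
Fix an integer $K\ge2$, to be chosen at the end. We may assume that $v$ is large and that $1\le\theta\le M$. Apply Lemma~\ref{lem:narrow} with $w=\lceil\gamma^{-1}\log_2(2R)\rceil$. Then $2\le w=O(\log v)$, and~\eqref{eq:sum} holds with $b=2^\gamma$. Put $h=Kw$.

Consider a member with $u$ variables. After adding unused variables, split the variables into $h$ blocks of size $s=\lfloor u/h\rfloor+1$. We build a hypergraph with one vertex for each block and each assignment to that block, so there are $h2^s$ vertices. It has two kinds of edges.
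\begin{itemize}
\item A term involves at most $w$ blocks. For every choice of one vertex from each of these blocks that satisfies the term, list the chosen set as a \emph{term edge}. Let $\Lambda$ be one more than the total number of term edges, so $\Lambda\le R2^{sw}+1$.
\item List every pair of vertices from different blocks a further $\Lambda$ times.
\end{itemize}
We ask for $h$ vertices that contain at least $\Lambda\binom h2+\theta$ edges. A set of $h$ vertices with two in the same block contains at most $\Lambda(\binom h2-1)+\Lambda-1$ edges, which is too few. A set with one vertex in each block describes an assignment. It contains $\Lambda\binom h2$ edges of the second kind and exactly one term edge for each satisfied term. Hence this instance of \dsh is equivalent to the member. If it is not proper, we decide it directly. Otherwise we apply Lemma~\ref{lem:ballot} with $r=w$ and run the assumed test.

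We bound the three factors in the running time. First, $a\le h+w+1\le(1+2/K)h=O(\log v)$, so $f(a)\le2^{v^{o(1)}}\le2^{o(v)}$. Second, $m\le3h2^s\le6h\,2^{u/h}$, so
\[
m^a\;\le\;(6h)^{2h}\,2^{(1+2/K)u}\;\le\;2^{u+2v/K+o(v)} .
\]
Third, the hypergraph has at most $v^{O(1)}2^{s(w+2)}$ edges. Lemma~\ref{lem:ballot} thus gives
\[
|I|\;\le\;v^{O(1)}2^{s(w+4)}\;\le\;2^{3v/K+o(v)},
\]
because $s\le v/(Kw)+1$ and $w+4\le3w$.

Including the construction, one member therefore costs time $2^{\gamma u+cv/K+o(v)}$, where $c$ depends only on $\gamma$ and on the assumed test. By~\eqref{eq:sum}, the total time is $2^{(\gamma+c/K+o(1))v}$. It remains to choose $K$ with $\gamma+c/K<\gamma'$.
\end{proof}

We now turn to upper bounds. The running times stated in~\cite{AH16} for $m$ and for constant $a$ are valid, but the algorithms printed in that preprint need a repair. At level $\ell$, they examine only the group $\{i:A_i\subseteq S\}$ for each set $S$ of $\ell$ candidates. Take $W=\{w_1,w_2\}$ and two voters with
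\[
A_1=\{c_1,c_2\},\qquad A_2=\{c_1,c_2,w_1,w_2\}.
\]
The only violation is $(\{1\},1)$, and it is not examined. Reversing the inclusion does not help, because every nonempty group $\{i:S\subseteq A_i\}$ contains voter~2.

One could enumerate the common candidates and the approved winners separately, but the number of such pairs can far exceed $2^m$. The following lemma describes a violation by one voter and a single set of candidates.

\begin{lemma}\label{lem:witness}
There is a \pjr violation if and only if there are a voter $p$ and a set $U\subseteq A_p\cup W$ with $|U|=k+1$ such that
\[
|\{i\in N:A_i\cap U=A_p\cap U\}|\;\ge\;|A_p\cap U|\cdot n/k .
\]
\end{lemma}

\begin{proof}
Let $(X,\ell)$ be a \pjr violation. Choose $\ell$ candidates from $C(X)$ and $k+1-\ell$ candidates from $W\setminus W(X)$. These two sets are disjoint. Their union $U$ and any voter $p\in X$ have the required properties.

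Conversely, given $p$ and $U$, let $X$ be the set of voters on the left-hand side and put $\ell=|A_p\cap U|$. The set $U\setminus A_p$ consists of $k+1-\ell$ winners, so $\ell\ge1$. No voter in $X$ approves any of these winners, so $|W(X)|\le\ell-1$. Finally, $C(X)\supseteq A_p\cap U$.
\end{proof}

Parts (iii) and (iv) of the next theorem are elementary, and we claim no novelty for them. They are included because they complete the comparison of the four parameters.

\begin{theorem}\label{th:upper}
The following running times can be achieved.
\begin{enumerate}
\item[(i)] \pjr can be tested in time $O(2^mmn)$.
\item[(ii)] \pjr can be tested in time $O(2^ak^amn)$.
\item[(iii)] \ejr can be tested in time $O(2^akmn)$.
\item[(iv)] Both axioms can be tested in time $O(2^dm^2n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), consider each $U\subseteq C$ of size $k+1$. Group the voters according to $A_i\cap U$ by radix sort, in time $O(mn)$. Then check the conditions of Lemma~\ref{lem:witness} for one voter $p$ from each class.

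For (ii) and (iii), say that voter $i$ \emph{supports} $S$ if $S\subseteq A_i$. Call a nonempty set $S$ \emph{popular} if it has at least $|S|n/k$ supporters. There are at most $2^an$ pairs $(i,S)$ with $S\subseteq A_i$. Hence there are at most $2^ak$ popular sets, and sorting the pairs finds them in time $O(2^amn)$.

An \ejr violation exists exactly when some popular $S$ has at least $|S|n/k$ supporters who each approve fewer than $|S|$ winners. A \pjr violation exists exactly when, for some popular $S$ and some $T\subseteq W$ with $|T|=|S|-1$, at least $|S|n/k$ supporters of $S$ satisfy $A_i\cap W\subseteq T$. There are at most $k^{a-1}$ choices of $T$ for each $S$, and each check takes time $O(mn)$.

For (iv), note that the members of a violating group all approve some candidate $c$. For each $c$, try the at most $2^d$ sets of voters who approve $c$. Each set can be checked in time $O(mn)$.
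\end{proof}

It remains to show that any faster algorithm for \maxsat can replace exhaustive search. A \emph{count} is a function that maps an assignment to the number of satisfied terms in an explicitly given list. We enforce equations by squaring, a standard device that is used, for example, in~\cite{ALW14}.

\begin{lemma}\label{lem:counts}
Let $g_1,g_2,g_3$ be counts on the same variables. The set of triples $(g_1,g_2,g_3)$ attained by some assignment can be computed in polynomial time with polynomially many calls to \maxsat on these variables.
\end{lemma}

\begin{proof}
There are polynomially many possible triples $(y_1,y_2,y_3)$. Such a triple is attained exactly when $F=\sum_j(g_j-y_j)^2$ is at most zero for some assignment. A product of two terms is a term or is identically zero. So $F$ expands into an integer combination of terms, with polynomially bounded total absolute weight. Negative coefficients can be removed with the identity
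\[
-[\lambda_1\wedge\dots\wedge\lambda_r]\;=\;-1+\sum_{i=1}^r[\lambda_1\wedge\dots\wedge\lambda_{i-1}\wedge\neg\lambda_i],
\]
where brackets denote truth values. Thus $F$ is an integer $\kappa$ plus the count of a list of $Q$ nonempty terms, where $Q$ is polynomially bounded. Negating these terms gives $Q$ clauses, and $F\le0$ holds exactly when at least $\kappa+Q$ of the clauses are satisfied.
\end{proof}

We can now prove the equivalence.

\begin{theorem}\label{th:equiv}
With unrestricted committee size, we have
\begin{align*}
\beta(\pjr,n)=\beta(\pjr,m)=\beta(\pjr,d)&=\beta,\\
\beta(\ejr,n)=\beta(\ejr,m)=\beta(\ejr,a)=\beta(\ejr,d)&=\beta .
\end{align*}
\end{theorem}

\begin{proof}
Since $d\le n$, the optimal base for $n$ is at most the one for $d$, for either axiom. Since $a\le m$, we have $\beta(\ejr,m)\le\beta(\ejr,a)$. By Theorems~\ref{th:n} and~\ref{th:m}, it therefore suffices to show that $\beta(\pjr,d)$, $\beta(\ejr,d)$, $\beta(\pjr,m)$ and $\beta(\ejr,a)$ are at most $\beta$. In each case we apply Lemma~\ref{lem:counts} polynomially many times, with a number of variables bounded by the parameter.

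For \pjr and $d$, consider each candidate in turn, and let $N'$ be the set of voters who approve it. Variables $x_i$ for $i\in N'$ describe a group $X\subseteq N'$. The following three functions are counts:
\begin{gather*}
|X|=\sum_{i\in N'}[x_i],\qquad
|C(X)|=\sum_{c\in C}\Big[\bigwedge_{i\in N':\,c\notin A_i}\neg x_i\Big],\\
k-|W(X)|=\sum_{c\in W}\Big[\bigwedge_{i\in N':\,c\in A_i}\neg x_i\Big].
\end{gather*}
Their values determine whether $(X,\ell)$ is a \pjr violation for some $\ell$, and every violating group lies in one of the sets $N'$.

For \ejr and $d$, also fix $\ell\le k$, and keep in $N'$ only the voters who approve fewer than $\ell$ winners. The first two counts then determine whether $(X,\ell)$ is an \ejr violation.

For \pjr and $m$, consider each voter $p$. Variables $x_c$ for $c\in A_p\cup W$ describe a set $U$. Both $|U|$ and $|A_p\cap U|$ are counts. The condition $A_i\cap U=A_p\cap U$ is the conjunction of $\neg x_c$ over the candidates $c\in A_p\cup W$ on which $i$ and $p$ disagree. So the number of voters $i$ who satisfy it is a count as well. These three counts determine whether $U$ meets the conditions of Lemma~\ref{lem:witness}.

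For \ejr and $a$, consider each voter $p$ and each $\ell\le k$. Variables $x_c$ for $c\in A_p$ describe a set $S\subseteq A_p$. We use the two counts
\[
|S|\qquad\text{and}\qquad\sum_{i:\,|A_i\cap W|<\ell}\Big[\bigwedge_{c\in A_p\setminus A_i}\neg x_c\Big].
\]
The second is the number of supporters of $S$ who approve fewer than $\ell$ winners. An \ejr violation exists exactly when, for some $p$, $\ell$ and $S$, the first count equals $\ell$ and the second is at least $\ell n/k$.
\end{proof}

We have shown that seven of the eight combinations of an axiom and a parameter have the same optimal base as \maxsat, and that the eighth is coW[1]-complete. Two questions remain. Our lower bounds for $n$ and $d$ use committees that can be much larger than the electorate, and we do not know whether a smaller base is possible for these parameters when $k\le n$. We also do not know whether Theorem~\ref{th:exponent} holds for every computable function~$f$.

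\end{document}
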